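\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,enumerate}
\usepackage[margin=1in]{geometry}
\newcommand{\tr}{^{\sf T}}
\newcommand{\sep}{\operatorname{sep}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\x}{\mathbf{x}}
\newenvironment{proof}{\noindent{\bf Proof }}{\hfill$\blacksquare$\medskip}
\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}
\title{The Resolution Limit of $l_p$ Minimization\\ for Every Exponent and Array Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\small\it\bf Abstract}\vskip 1mm
Nonconvex penalties such as $l_{1/2}$ are often reported to separate close sources better than the $l_1$ penalty. We determine how large this gain is. For $K$ sources with arbitrary positions and complex amplitudes, observed by a uniform array of $M\ge 2K$ sensors, the separation required by $l_p$ minimization is
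\[
\frac{1+pK}{K(1+pM)}\,e^{-\sigma(K,M)/p}
\]
up to absolute constant factors, uniformly in $p\in(0,1]$, $K$ and $M$. Here $\sigma(K,M)$ is an explicit finite sum. In particular, no fixed exponent improves the Rayleigh order $1/M$, and the gain is large exactly when $pK$ is small. We also prove that every $p<1$ strictly outperforms $l_1$ for two sources on large arrays, that the same law holds for arbitrarily many sources with small local density, and that small exponents recover amplitudes from noisy data with the minimax power of the super-resolution factor. The main tool is the length--area principle for rational functions.

\vskip 3mm\noindent {\small\bf Keywords:} Nonconvex optimization, $l_p$ minimization, super-resolution, direction-of-arrival estimation, null space property

\noindent {\small\bf Mathematics Subject Classification (2020):} 30C75; 42A15; 90C26; 94A12

\section{Introduction}

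We study the recovery of point sources from $M$ consecutive Fourier coefficients. A signal is a finitely supported complex function $\x$ on the unit circle, and its data are
\[
(A\x)_k=\sum_z \x(z)z^k,\qquad k=0,\dots,M-1 .
\]
Given data $\mathbf c$ and an exponent $0<p\le1$, the estimator is
\begin{equation}\label{P}
\min\Big\{\|\x\|_p^p:=\sum_z|\x(z)|^p\ \Big|\ A\x=\mathbf c\Big\}.
\end{equation}
The standard example is direction-of-arrival (DOA) estimation from one snapshot of a uniform linear array \cite{MCW}, where a source at angle $\theta$ corresponds to $z=e^{-\ii\pi\sin\theta}$. On a finite grid, \eqref{P} is the limit as $\mu\downarrow0$ of the regularized problem $\min\frac12\|A\x-\mathbf c\|^2+\mu\|\x\|_p^p$.

Bai, Liang, Guo and Jing \cite{BLGJ} designed an accelerated symmetric ADMM for a class of problems that includes the $l_{1/2}$ model of \cite{XCXZ}. In their last experiment, with $100$ sensors and two sources, they report better DOA resolution than a convex solver. Their theory concerns convergence to stationary points, and leaves open what the nonconvex model is able to resolve. That question is the subject of this paper.

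We measure distance on the circle by arc length divided by $2\pi$, and write $\sep(T)$ for the least distance between distinct points of a finite set $T$. We call $T$ \emph{recoverable} if every signal supported in $T$ is the unique solution of \eqref{P} for its own data. For $K\ge2$ and $M\ge 2K$, the \emph{resolution limit} is
\[
\Delta_p(K,M)=\sup\{\sep(T)\ |\ 2\le|T|\le K,\ T\text{ is not recoverable}\}.
\]

For $p=1$ this limit has the Rayleigh order $1/M$. With $M=2f_c+1$ large, Cand\`es and Fernandez-Granda \cite{CFG} proved recovery at separation $2/f_c$, later improved to $1.26/f_c$ in \cite{FG}. Recovery can fail below $1/(2f_c)$ for two sources \cite{DP}, and near $1/f_c$ for many sources \cite{FD}. At the other extreme, minimizing the number of sources needs no separation, and the difficulty lies in noise amplification \cite{Don,DN,BGY}.

Less is known between these extremes. The usual analyses of $l_p$ minimization \cite{CS,WXT} rely on restricted isometry or on random matrices, and neither applies to a fine grid of steering vectors. For a fixed finite system, $l_p$ and $l_0$ minimization agree when $p$ is small \cite{PYL}, with a threshold that depends on the system. The closest works we know are those of Lou, Yin and Xin \cite{LYX} and Yang and Xie \cite{YX}. The first proves local optimality properties for the $l_1-l_2$ and capped $l_1$ penalties. The second introduces a log-determinant penalty that approaches the $l_0$ count in a limit. Both show numerical gains below the Rayleigh length. We know of no publication that determines the resolution limit of \eqref{P} for $p<1$.

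Our main result, Theorem \ref{main}, states that
\begin{equation}\label{law}
c\,\Phi_p(K,M)\le\Delta_p(K,M)\le C\,\Phi_p(K,M),\qquad
\Phi_p(K,M):=\frac{1+pK}{K(1+pM)}\,e^{-\sigma(K,M)/p},
\end{equation}
with absolute constants $c,C>0$, where
\begin{equation}\label{sigma}
\sigma(K,M)=\sum_{j=K}^{\lfloor M/2\rfloor}\frac1j\log\frac{\min\{j+1,\,M-j\}}{j-1}.
\end{equation}
Since the constants do not depend on any parameter, \eqref{law} covers a fixed exponent on a growing array, a growing number of sources, and all transitions between these regimes. For $M\ge1/p$ it reads
\begin{equation}\label{large}
\Delta_p(K,M)\asymp\frac1M\Big(1+\frac1{pK}\Big)e^{-\sigma_K/p},\qquad
\sigma_K=\sum_{j\ge K}\frac1j\log\frac{j+1}{j-1}\in\Big[\frac2K,\frac2{K-1}\Big].
\end{equation}
For instance, $\sigma_2\approx1.353$ and $\sigma_3\approx0.804$. Thus $l_{1/2}$ gains at most a constant factor over $l_1$, whatever the array. We show that for two sources it does gain such a factor, as does every $p<1$.

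The proof studies the rational function $\sum_z\nu(z)/(\cdot-z)$ of a null vector $\nu$. We insert its poles one at a time and follow the area of its level sets by the classical length--area principle \cite{Hay}. The losses at the successive insertions are summable, and this is what makes the constants absolute. Other borrowed ingredients are the null space property \cite{GN}, the idea of interpolating certificates \cite{CFG}, the Rotfel'd--McCarthy inequality \cite{McC}, and an annihilating polynomial as in Tur\'an's method \cite{Tur}, combined with decimation as in \cite{BGY}.

Section \ref{pre} collects auxiliary lemmas. Section \ref{th} proves \eqref{law}. Section \ref{app} treats two sources, many sources and noisy data, and Section \ref{con} concludes.

\section{Preliminaries}\label{pre}

The letters $c,C$ denote positive absolute constants that may change from line to line, and $C_K$ depends only on $K$. We write $a\asymp b$ if $cb\le a\le Cb$. Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $\mathbf e_l$ are the unit vectors. Two points of the circle at distance $d$ have Euclidean distance at least $4d$. The restriction of $\nu$ to $T$ is $\nu_T$, and the points of the support of $\nu$ are its \emph{atoms}.

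We call $\nu$ \emph{null} if $A\nu=0$, that is, if $\sum_z\nu(z)P(z)=0$ for all polynomials $P$ of degree less than $M$. A nonzero null signal has at least $M+1$ atoms. On any $M+1$ points $\zeta_j$, the divided difference weights $1/\prod_{l\ne j}(\zeta_j-\zeta_l)$ define a null signal.

\begin{lemma}[\cite{GN}]\label{nsp}
The set $T$ is recoverable if and only if $\|\nu_T\|_p^p<\|\nu_{T^c}\|_p^p$ for every nonzero null $\nu$.
\end{lemma}
\begin{proof}
If $\x$ is supported in $T$, then $\|\x+\nu\|_p^p\ge\|\x\|_p^p-\|\nu_T\|_p^p+\|\nu_{T^c}\|_p^p$. Conversely, $\nu_T$ and $-\nu_{T^c}$ have the same data when $\nu$ is null.
\end{proof}

The next lemma is a slight refinement of the Rotfel'd--McCarthy inequality.

\begin{lemma}\label{rot}
Let an $n\times n$ matrix with singular values $s_1\ge\dots\ge s_n$ be a finite sum of matrices of rank at most one, with norms $c_1\ge c_2\ge\cdots$. Then
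\[
\sum_l s_l^p\le\sum_{j\le n}c_j^p+p\sum_{j>n}c_j^p\le\sum_jc_j^p .
\]
\end{lemma}
\begin{proof}
Best low-rank approximation in the nuclear norm gives $\sum_{l>k}s_l\le\sum_{j>k}c_j$ for all $k\ge0$. This settles $p=1$. Taking $k=\#\{j\,|\,c_j>\lambda\}$ gives $\sum_l\min(s_l,\lambda)\le\sum_j\min(c_j,\lambda)$. For $\lambda\le c_n$ the terms $j>n$ may be omitted, since the left side is at most $n\lambda$. Integrate against $p(1-p)\lambda^{p-2}d\lambda$, which turns $\min(s,\lambda)$ into $s^p$. A nonzero term with $j>n$ contributes $pc_jc_n^{p-1}\le pc_j^p$.
\end{proof}

For $n\ge2K$ and $K\le j\le n$, put
\[
g_j=\min\{j(j-1),\lfloor n^2/4\rfloor\}\ge j^2/5,\qquad v_j=K(K-1)/g_j,\qquad v_{K-1}=1 .
\]
For a positive sequence $u=(u_{K-1},\dots,u_n)$, put
\[
E(u)=\sum_{j=K}^n\frac1{j-1}\log\frac{u_{j-1}}{u_j}.
\]

\begin{lemma}\label{ent}
\begin{enumerate}[(a)]
\item We have $\sum_{l=j}^n1/g_l\le1/(j-1)$, with equality for $j=K$. Moreover, $\sum_{j=K}^nv_j=K$ and $E(v)=\sigma(K,n)$.
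\item If $u$ is nonincreasing, then $E(u)\ge\sum_{j=K}^ng_j^{-1}\log(u_{K-1}/u_j)$.
\item For any positive $V,w_K,\dots,w_n$,
\[
\sum_{j=K}^n\frac1{g_j}\log\frac V{w_j}\ge\sigma(K,n)-\frac1{K-1}\log\frac{\sum_jw_j}{KV}.
\]
\item $\sigma(K,n)\le2/(K-1)$, and $0\le\sigma(K,n')-\sigma(K,n)\le10/n$ for $n'\ge n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $m=\lceil n/2\rceil$. Then $g_j=j(j-1)$ for $j\le m$ and $g_j=m(n-m)$ for $j>m$. Hence $\sum_{l\ge j}1/g_l$ equals $1/(j-1)$ for $j\le m+1$, and equals $(n-j+1)/(m(n-m))\le1/(j-1)$ for larger $j$. The ratio $v_j/v_{j+1}$ is $(j+1)/(j-1)$ for $K\le j<m$, is $(n-m)/(m-1)$ for $j=m$, and is $1$ otherwise. This proves (a).

Summation by parts gives (b), with equality for $u=v$. Thus $\sigma(K,n)=\sum_j g_j^{-1}\log(1/v_j)$, and (c) is Jensen's inequality for the weights $v_j/K=(K-1)/g_j$.

For (d), the $j$th term of \eqref{sigma} is nondecreasing in $M$ and lies in $[0,2/(j(j-1))]$. The terms with $j<\lfloor n/2\rfloor$ agree for $n$ and $n'$, and $2/(\lfloor n/2\rfloor-1)\le10/n$.
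\end{proof}

\begin{lemma}\label{peak}
Let $K\ge1$ and $T=T_1\cup\dots\cup T_d$ with $d\ge2$ and $1\le|T_l|\le K$. Suppose that $T_l$ lies in a closed arc $I_l$ of length at most $KD$, and that these arcs are at distance at least $D$ from each other. Then there is an $\mathbb R^d$-valued trigonometric polynomial $\mathbf k$ of degree at most $C_K/D$ with $\mathbf k=\mathbf e_l$ on $T_l$ and $\|\mathbf k\|<1$ off $T$.
\end{lemma}
\begin{proof}
Use the arc coordinate $s$ in units of $D$, and write $\|\phi\|_{(r)}=\max_{j\le r}\sup_s\|\phi^{(j)}(s)\|$. The open $\frac12$-neighbourhoods $J_l$ of the arcs are disjoint. Choose cutoffs $0\le\psi_l\le1$, supported in $J_l$ and equal to $1$ near $I_l$, with $\|\psi_l\|_{(2K+1)}\le C_K$. Put
\[
\pi_l(s)=\prod_{t\in T_l}\Big(\frac{s-t}{K+1}\Big)^2,\qquad\chi=\sum_l\psi_l(1-\pi_l)\mathbf e_l .
\]
Then $\|\chi\|\le1-\pi_l$ on $J_l$, and $\chi=0$ outside $\bigcup J_l$.

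Let $H_l\phi$ be the algebraic Hermite polynomial that matches $\phi$ and $\phi'$ on $T_l$, and let $\mathcal H\phi=\sum_l\psi_lH_l\phi$. A divided difference of order $r$ is bounded by $\|\phi\|_{(r)}$, so Newton's formula gives $\|\mathcal H\phi\|_{(2K+1)}\le C_K\|\phi\|_{(2K)}$. Let $\mathcal J$ be convolution with a Jackson kernel of degree at most $n$. Then $\|(I-\mathcal J)\phi\|_{(2K)}\le C(nD)^{-1}\|\phi\|_{(2K+1)}$; see \cite[Ch.~7]{DL}.

If $nD$ is large in terms of $K$, the contraction principle gives a solution of $\phi=\chi+\mathcal H(I-\mathcal J)\phi$ with $\|\phi\|_{(2K+1)}\le C_K$. Set $\mathbf k=\mathcal J\phi$. Then $\mathbf k-\chi=(\mathcal H-I)(I-\mathcal J)\phi$ has double zeros on $T$, and $\|\mathbf k-\chi\|_{(2K)}\le C_K/(nD)$. By the Hermite remainder formula, a choice $n\le C_K/D$ makes $\|\mathbf k-\chi\|\le\pi_l/2$ on $J_l$ and $\|\mathbf k-\chi\|\le1/2$ everywhere. The claim follows.
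\end{proof}

\section{Theoretical Results}\label{th}

We first dispose of well-separated sets.

\begin{lemma}\label{far}
There is an absolute constant $C_*$ such that every $T$ with $|T|\ge2$ and $\sep(T)\ge C_*/M$ is recoverable for every $p\in(0,1]$.
\end{lemma}
\begin{proof}
Apply Lemma \ref{peak} to the single points of $T$, with $K=1$ and $D=\sep(T)$. For large $C_*$, the degree $n$ of $\mathbf k$ satisfies $4n<M$. A nonzero null $\nu$ therefore satisfies $\sum_z\nu(z)z^{2n}\mathbf k(z)\mathbf k(z)\tr=0$. The terms with $z\in T$ form a diagonal matrix with singular values $|\nu(t)|$, so $\nu$ has an atom off $T$. Lemma \ref{rot} gives
\[
\|\nu_T\|_p^p\le\sum_{z\notin T}\|\mathbf k(z)\|^{2p}|\nu(z)|^p<\|\nu_{T^c}\|_p^p .
\]
\end{proof}

For a rational function $R$ that vanishes at infinity, let $S(\lambda)$ be the area of $\{|R|>\lambda\}$. We say that $R$ \emph{has size} $(r,u)$ if $S(u/r)\ge r^2$. This property persists when $u$ is decreased.

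\begin{lemma}\label{area}
Let $R(z)=\sum_{j=1}^n\alpha_j/(z-z_j)$ with $|z_j|=1$.
\begin{enumerate}[(a)]
\item If $R$ has size $(r,u)$ and $\theta\ge1$, then $R$ has size $(\theta r,u/\theta^{n-1})$.
\item If $R$ has size $(r,u)$, $j\ge2$ and $|\alpha|\le u/(2j^3)$, then $R+\alpha/(z-z_0)$ has size $(\kappa r,\kappa^2u)$, where $\kappa=1-j^{-2}$.
\item Let $t_1,\dots,t_k$ be points of the unit circle at mutual distance at least $h$. If $\sup_{|z-t_l|=s}|R|\ge\lambda_0$ for every $l$ and almost every $s\in[h,2h]$, then $S(e^{-n}\lambda_0)\ge(kh/6)^2$.
\item If $q\ge1$ is an integer and $|\sum_j\alpha_jz_j^k|\le\beta$ for $0\le k<nq$, then $S(e^{3n}q\beta)\le2\pi/q^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume $R\ne0$. Let $L(\lambda)$ be the length of the curve $|R|=\lambda$. The function $S$ is continuous. Except at finitely many critical values, the coarea formula gives $-S'(\lambda)=\int_{|R|=\lambda}|R'|^{-1}|dz|$. Since $R$ takes each value at most $n$ times, $\int_{|R|=\lambda}|R'||dz|\le2\pi n\lambda$. The Cauchy--Schwarz inequality yields the length--area inequality
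\begin{equation}\label{LA}
-\lambda S'(\lambda)\ge\frac{L(\lambda)^2}{2\pi n}.
\end{equation}

(a) Insert the isoperimetric inequality $L^2\ge4\pi S$ into \eqref{LA} and integrate. This gives $S(\lambda/\theta^n)\ge\theta^2S(\lambda)$.

(b) The added term has modulus at most $j^{-2}u/r$ outside a disc of area at most $r^2/j^2$.

(c) Let $\lambda<\lambda_0$ be noncritical, and consider a component of $\{|R|>\lambda\}$ of diameter $d$. The centres whose circles meet it lie within Euclidean distance $d+4h$ of each other, so there are at most $3+d/(2h)$ of them. For each centre, the radii concerned have measure at most $\min(d,h)$. The component therefore accounts for radii of total measure at most $4d$. The diameters of all components sum to at most $L(\lambda)/2$, whence $L(\lambda)\ge kh/2$. Integrating \eqref{LA} gives $S(e^{-n}\lambda_0)\ge(kh)^2/(8\pi)$.

(d) Let $Q(z)=\prod_j(z^q-z_j^q)$. The moduli of its coefficients sum to at most $2^n$, and $QR$ is a polynomial of degree less than $nq$. At infinity, $R=\sum_{k\ge0}(\sum_j\alpha_jz_j^k)z^{-k-1}$, and only the terms $k<nq$ enter the coefficients of $QR$. These coefficients thus have modulus at most $2^n\beta$. Outside the annulus $\frac12<|z|^q<2$ we have $|Q|\ge2^{-n}\max(1,|z|)^{nq}$, so that $|R|\le\lambda_1:=nq4^n\beta$ there.

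For $\lambda\ge\lambda_1$, the set $\{|R|>\lambda\}$ lies in the annulus. There the planar field $\frac12(1-|z|^{-2})z$ has divergence $1$ and modulus at most $1/q$. The divergence theorem gives $S\le L/q$, and \eqref{LA} becomes $\lambda(1/S)'\ge q^2/(2\pi n)$. Hence $S(e^n\lambda_1)\le2\pi/q^2$. Finally, $n(4e)^n\le e^{3n}$.
\end{proof}

The key lemma uses the following assumptions, with a small absolute constant $c_0\in(0,1)$ and a large absolute constant $C_0$.
\begin{itemize}
\item (\textbf{A1}) $N$ is an integer with $2K\le N\le M$ and $pN\le c_0$.
\item (\textbf{A2}) $1\le|T|\le K$, and distinct points of $T$ are at distance at least $h:=N/(KM\Theta)$, where $\Theta\ge1$.
\item (\textbf{A3}) $e^{\sigma(K,N)/p}\ge C_0\Theta$.
\end{itemize}
An atom off $T$ can almost cancel a nearby atom of $T$. We therefore work with the local masses
\[
m(t)=\min_{h\le s\le2h}\Big|\sum_{|z-t|<s}\nu(z)\Big|,\qquad t\in T .
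\]

\begin{lemma}\label{key}
The constants $c_0,C_0$ can be chosen so that (A1)--(A3) imply the following. If $\varepsilon>0$, $\|A\nu\|_\infty\le\varepsilon$ and $\|\nu_{T^c}\|_p\le\|\nu_T\|_p$, then
\begin{equation}\label{stab}
m(t)\le K^{4K}(C\Theta)^{N-1}\varepsilon\qquad\text{for all }t\in T .
\end{equation}
Moreover, $T$ is recoverable.
\end{lemma}
\begin{proof}
The constants $C,C_1$ in this proof do not depend on $c_0$ or $C_0$, provided that $c_0$ is small. List the atoms off $T$ as $z_K,z_{K+1},\dots$, so that the numbers $a_j=|\nu(z_j)|$ are nonincreasing. Pad the list with zero amplitudes.

(\textbf{Step 1}) We show that, for every $V>0$,
\begin{equation}\label{cone}
(1-p)\sum_{j\ge K}\min(a_j,V)^p\le\sum_{t\in T}(V+m(t))^p .
\end{equation}
The open discs that attain the minima $m(t)$ are disjoint. Fix $t$, and let $\alpha_1\ge\alpha_2\ge\cdots$ be the moduli of $\nu$ at the other points of its disc. Then $|\nu(t)|\le\alpha_1+m(t)+\sum_{l\ge2}\alpha_l$, and concavity gives
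\[
|\nu(t)|^p\le(\alpha_1+m(t))^p+p\sum_{l\ge2}\alpha_l^p .
\]
With $\alpha'=\min(\alpha_1,V)$, concavity also gives $(\alpha_1+m(t))^p-\alpha_1^p\le(\alpha'+m(t))^p-(\alpha')^p$. Hence
\[
\sum_{l\ge1}\alpha_l^p-|\nu(t)|^p\ge(\alpha')^p+(1-p)\sum_{l\ge2}\alpha_l^p-(V+m(t))^p .
\]
Sum over $t$, add the atoms outside the discs, and use $\|\nu_{T^c}\|_p\le\|\nu_T\|_p$. This proves \eqref{cone}.

(\textbf{Step 2}) We fix the levels at which the poles will be inserted. Order the local masses as $m_1\ge m_2\ge\cdots$, and let
\[
U=\max_k m_k(k/K)^{4K}.
\]
For \eqref{stab} it suffices to prove $U\le(C\Theta)^{N-1}\varepsilon$, so assume $U>0$. We have
\[
\sum_t(U+m(t))^p\le(2U)^p\sum_{k\le K}(K/k)^{4pK}\le\frac{K(2U)^p}{1-4pK}.
\]
Put $\tilde a_j=\min(a_j,U)$ and $\hat a_j=\max_{l\ge j}(l/j)^3\tilde a_l$. With $d_l=\tilde a_l^p-\tilde a_{l+1}^p\ge0$ we have $\hat a_j^p\le\sum_{l\ge j}(l/j)^{3p}d_l$. The average of $(l/j)^{3p}$ over $K\le j\le l$ is at most its average over $1\le j\le l$, which is at most $1/(1-3p)$. Thus \eqref{cone} with $V=U$ gives
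\begin{equation}\label{budget}
\sum_{j\ge K}\hat a_j^p\le\frac1{1-3p}\sum_{j\ge K}\tilde a_j^p\le Ke^{CpK}U^p .
\end{equation}
Define
\[
\gamma=\frac{e^{-4K}}{24},\qquad b_j=\frac{8j^3\hat a_j}{\gamma},\qquad\beta=\max(b_N,\varepsilon),\qquad B=\frac{24e^{3N}\beta}{\gamma}.
\]
Both $\hat a_j$ and $b_j$ are nonincreasing. By \eqref{budget}, $b_{4K}^p\le\frac13e^{CpK}U^p<U^p$ when $c_0$ is small. So the first index $n_0\ge K$ with $b_{n_0}<U$ is at most $4K$. For $j\ge n_0$ we have $\tilde a_j=a_j$, and therefore
\begin{equation}\label{tail}
a_j\le\frac{\gamma b_j}{8j^3},\qquad\sum_{l\ge j}a_l\le\frac{b_j}2 .
\end{equation}
The levels are the nonincreasing sequence $u_{K-1}=U$ and $u_j=\min\{U,\max(b_j,B)\}$ for $K\le j\le N$. Below, $E$ and $g_j$ are taken with $n=N$.

(\textbf{Step 3}) We prove that
\begin{equation}\label{upperE}
e^{E(u)}\le72\,\Theta .
\end{equation}
If $B\ge U$, then $E(u)=0$. So assume $B<U$, in which case $n_0\le N$ and $u_N=B$. Let
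\[
R_j(z)=\sum_{t\in T}\frac{\nu(t)}{z-t}+\sum_{K\le l<j}\frac{\nu(z_l)}{z-z_l},
\]
which has at most $j$ poles.

Let $k$ attain the maximum that defines $U$, so that $m_k\ge U$. Take one of the $k$ points $t$ with largest local mass, and a radius $s\in[h,2h]$ whose circle avoids the atoms. By \eqref{tail}, the residues of $R_{n_0}$ inside this circle have a sum of modulus at least $m_k-U/2\ge m_k/2$. Hence $|R_{n_0}|\ge m_k/(4h)$ somewhere on the circle. By Lemma \ref{area}(c) with $n=4K$, the function $R_{n_0}$ has size $(kh/6,\gamma m_k)$. By Lemma \ref{area}(a) with $\theta=K/k$, it has size $(Kh/6,\gamma U)$.

Put $q=\lfloor M/N\rfloor$ and
\[
r_{K-1}=\frac{Kh}6,\qquad r_j=r_{j-1}\Big(\frac{u_{j-1}}{u_j}\Big)^{1/(j-1)},\qquad\bar r_j=\min\Big(r_j,\frac6q\Big),\qquad\kappa_j=\prod_{l=n_0}^{j-1}(1-l^{-2})\ge\frac12 .
\]
Note that $r_{K-1}\le6/q$ by (A2), and that $u_{n_0-1}=U$. We have just shown, for $j=n_0$, that $R_j$ has size $(\kappa_j\bar r_{j-1},\kappa_j^2\gamma u_{j-1})$. Whenever this holds, Lemma \ref{area}(a) with $\theta=\bar r_j/\bar r_{j-1}\le r_j/r_{j-1}$ shows that $R_j$ has size $(\kappa_j\bar r_j,\kappa_j^2\gamma u_j)$. Since $u_j\ge b_j$, \eqref{tail} gives $a_j\le\kappa_j^2\gamma u_j/(2j^3)$. By Lemma \ref{area}(b), $R_{j+1}$ then has size $(\kappa_{j+1}\bar r_j,\kappa_{j+1}^2\gamma u_j)$. By induction, $R_N$ has size $(\kappa_N\bar r_N,\kappa_N^2\gamma B)$.

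Suppose that $r_N\ge6/q$. Then the set where $|R_N|>\gamma Bq/12=2e^{3N}q\beta$ has area at least $9/q^2$. On the other hand, the moments of order less than $M$ of the residues of $R_N$ have modulus at most $\varepsilon+b_N/2\le2\beta$. Lemma \ref{area}(d) bounds the same area by $2\pi/q^2$, a contradiction. Hence $r_N<6/q\le12N/M$. Since $r_N=r_{K-1}e^{E(u)}$, \eqref{upperE} follows.

(\textbf{Step 4}) We show that $b_N<\varepsilon$. Suppose otherwise. Then $\beta=b_N$, and for an absolute constant $C_1$,
\[
u_j\le8\gamma^{-1}j^3f_j,\qquad f_j:=\max(\hat a_j,e^{C_1N}\hat a_N),\qquad K\le j\le N .
\]
Let $\eta=e^{C_1pN}-1$, so that $\eta\le\min(2C_1pN,1/4)$ when $c_0$ is small. Put $w_j=f_j^p$ for $j\le N/2$ and $w_j=(1-2\eta)f_j^p$ for $j>N/2$. Since $\hat a_N^p\le f_j^p\le\hat a_j^p+\eta\hat a_N^p$, we have
\[
\sum_{j=K}^Nw_j\le\sum_{j=K}^N\hat a_j^p+\eta N\hat a_N^p-2\eta\,\frac N2\,\hat a_N^p\le Ke^{CpK}U^p .
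\]
Lemma \ref{ent}(b) gives
\[
pE(u)\ge\sum_j\frac1{g_j}\log\frac{U^p}{w_j}-p\sum_j\frac{\log(8\gamma^{-1}j^3)}{g_j}-\log\frac1{1-2\eta}\sum_{j>N/2}\frac1{g_j}.
\]
The first sum is at least $\sigma(K,N)-Cp$ by Lemma \ref{ent}(c). Each of the two subtracted terms is at most $Cp$, by Lemma \ref{ent}(a) and $g_j\ge j^2/5$. With \eqref{upperE} we obtain $e^{\sigma(K,N)/p}\le C\Theta$, which contradicts (A3) if $C_0$ is large.

Thus $\beta=\varepsilon$ and $B\le e^{CN}\varepsilon$. Either $U\le B$, or $(U/B)^{1/(N-1)}\le e^{E(u)}\le72\Theta$. This proves \eqref{stab}.

Finally, let $\nu$ be null with $\|\nu_{T^c}\|_p\le\|\nu_T\|_p$. Letting $\varepsilon\downarrow0$ gives $m(t)=0$ for all $t$. Divide \eqref{cone} by $V^p$ and let $V\downarrow0$. It follows that $\nu$ has at most $K/(1-p)<K+1$ atoms off $T$. So it has at most $2K\le M$ atoms in all, and $\nu=0$. Lemma \ref{nsp} completes the proof.
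\end{proof}

Next we construct a matching obstruction. The competing atoms are placed on a hierarchy of scales, in such a way that the $p$th powers of their amplitudes follow the profile $v_j$.

\begin{lemma}\label{low}
Let $K\ge2$, $M\ge2K$ and $pK\le2$. There are a set $T$ of $K$ points with $\sep(T)\ge c\,\Phi_p(K,M)$ and a null $\nu$ with $\|\nu_T\|_p>\|\nu_{T^c}\|_p$.
\end{lemma}
\begin{proof}
Let $J=\lceil2/p\rceil$ and $n=\min(M,2J)$. Then $n\ge2K$ and $2\le pJ\le3$, so $pn\le6$. Take $v_j$ for this $n$, and a constant $\Gamma\ge2$ to be fixed later. The constants $C$ below do not depend on $\Gamma$.

(\textbf{Step 1}) Define $x_j=e^{y_j}$ for $0\le j\le n$ by $y_n=0$ and the increments
\[
\eta_j=y_j-y_{j-1}=\begin{cases}1/K,&1\le j<K,\\ \Gamma,&j=K,\\ \dfrac1n+\dfrac1{p(j-1)}\log\dfrac{v_{j-1}}{v_j},&K<j\le n.\end{cases}
\]
By Lemma \ref{ent}(a),
\begin{equation}\label{x0}
x_0\ge e^{-2-\Gamma-\sigma(K,n)/p}.
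\end{equation}
For $j>K$ we have $\eta_j\ge n/(4j^2)$. Indeed, the second summand is at least $2/(pj^2)$ when $j\le\lceil n/2\rceil$, and the first suffices otherwise. Consequently, for $j\ge K$,
\begin{equation}\label{gap}
y_l-y_j\ge\frac n{16j}\quad(2j\le l\le n),\qquad x_j\le\frac{16j}n .
\end{equation}

(\textbf{Step 2}) Let $\theta_j=2\arctan x_j$ and $\zeta_j=e^{\ii\theta_j}$. Let $c_j$ be a positive multiple of the divided difference weights on these $n+1$ points, so that $\sum_jc_j\zeta_j^k=0$ for $0\le k<n$. We have
\[
|\zeta_l-\zeta_j|=\frac{2|x_l-x_j|}{\sqrt{(1+x_l^2)(1+x_j^2)}}.
\]
Hence $\log|c_j|=Y_j+\rho_j$, where $Y_j=\mathrm{const}-\sum_{l\ne j}\max(y_l,y_j)$ and
\[
\rho_j=\frac{n-1}2\log(1+x_j^2)+\sum_{l\ne j}\varphi(|y_l-y_j|)\ge0,\qquad\varphi(s)=-\log(1-e^{-s}).
\]
Since $Y_j-Y_{j-1}=-(j-1)\eta_j$, the normalization $Y_{K-1}=0$ gives
\[
|c_j|\ge1\quad(j<K),\qquad|c_j|^p\le e^{-p(K-1)\Gamma}v_je^{p\rho_j}\quad(j\ge K).
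\]

We claim that $\rho_j\le C(K+j^2/n)$ for $j\ge K$. The first term of $\rho_j$ is at most $Cj^2/n$ by \eqref{gap}. For $l\le2j$ we have $|y_l-y_j|\ge|l-j|\min\{1/K,n/(16j^2)\}$, and we use $\sum_{k\ge1}\varphi(ks)\le\pi^2/(6s)$. The terms $l>2j$ contribute at most $n\varphi(n/(16j))\le Cj^2/n$, because $\varphi(s)\le2/s^2$. This proves the claim.

In particular $p\rho_j\le C$, so $e^{p\rho_j}\le1+Cp(K+j^2/n)$. Using $\sum_{j\ge K}v_j=K$ and $v_j\le5K^2/j^2$, we obtain
\begin{equation}\label{cost}
\sum_{j\ge K}|c_j|^p\le Ke^{CpK-p(K-1)\Gamma}.
\end{equation}

(\textbf{Step 3}) If $n=M$, let $q=1$. Otherwise $n=2J$, and we let $q=\lceil M/J\rceil$. In both cases $q\le1+pM$. Put
\[
W(z)=\Big(\frac1q\sum_{k=0}^{q-1}z^k\Big)^J,\qquad\nu(z)=c_jW(z)\ \text{ if }z^q=\zeta_j,\qquad T=\{e^{\ii\theta_j/q}\ |\ j<K\},
\]
with $\nu=0$ elsewhere. The sum $\sum_j\sum_{z^q=\zeta_j}c_jz^k$ vanishes for $0\le k<nq$. Since $M-1+\deg W<nq$, the signal $\nu$ is null.

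The function $F=|W|^{2/J}$ sums to $1$ over the $q$th roots of any point of the circle, by Parseval's identity. Also $F^{3/2}\le|W|^p\le F$. So the roots of $\zeta_j$ contribute at most $|c_j|^p$ to $\|\nu\|_p^p$.

Let $j<K$. If $q=1$, the root of $\zeta_j$ contributes at least $1$ to $\|\nu_T\|_p^p-\|\nu_{T^c}\|_p^p$. If $q>1$, then $F(e^{\ii\theta_j/q})\ge1-\theta_j^2/12\ge1-x_j^2/3$, and the roots of $\zeta_j$ together contribute at least $2(1-x_j^2/3)^{3/2}-1\ge1-x_j^2$. In this case $n\ge4/p$, so \eqref{gap} gives $x_j^2\le e^{-2\Gamma}\min(1,4pK)$, and hence $1-x_j^2\ge e^{-pK}$. With \eqref{cost}, we conclude in both cases that
\[
\|\nu_T\|_p^p-\|\nu_{T^c}\|_p^p\ge Ke^{-pK}-Ke^{CpK-p(K-1)\Gamma}.
\]
This is positive for a large absolute constant $\Gamma$.

Finally, $\theta_j-\theta_{j-1}\ge x_j-x_{j-1}\ge x_0/K$ for $1\le j<K$, so $\sep(T)\ge x_0/(2\pi qK)$. Now use \eqref{x0}, $\sigma(K,n)\le\sigma(K,M)$, $q\le1+pM$ and $1+pK\le3$.
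\end{proof}

\begin{theorem}\label{main}
There are absolute constants $c,C>0$ such that, for all $p\in(0,1]$, $K\ge2$ and $M\ge2K$,
\[
c\,\Phi_p(K,M)\le\Delta_p(K,M)\le C\,\Phi_p(K,M).
\]
\end{theorem}
\begin{proof}
By Lemma \ref{ent}(d),
\begin{equation}\label{crude}
\frac{e^{-4/(pK)}}M\le\Phi_p(K,M)\le\frac1M\Big(1+\frac1{pK}\Big).
\end{equation}
For $pK\le2$, the lower bound is Lemma \ref{low}. For $pK>2$, apply that lemma with $K'=\lfloor2/p\rfloor$, which satisfies $2\le K'\le K$ and $1\le pK'\le2$. Then \eqref{crude} gives $\Delta_p(K,M)\ge\Delta_p(K',M)\ge c/M\ge c\,\Phi_p(K,M)/2$.

For the upper bound, let $T$ be nonrecoverable with $2\le|T|\le K$, and put $\delta=\sep(T)$. Lemma \ref{far} gives $\delta<C_*/M$. By \eqref{crude}, this suffices when $pK>c_0/2$. Otherwise let
\[
N=\min\{M,\lfloor c_0/p\rfloor\},\qquad\Theta=\max\Big\{1,\frac N{KM\delta}\Big\}\le\frac{CN}{KM\delta},
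\]
where the last inequality uses $N/(KM\delta)\ge2/C_*$. Assumptions (A1) and (A2) hold, so (A3) fails by Lemma \ref{key}. Therefore
\[
\delta\le\frac{CN}{KM}\,e^{-\sigma(K,N)/p}.
\]
Here $N/M\le2/(1+pM)$. Also, either $N=M$ or $N\ge c_0/(2p)$, so Lemma \ref{ent}(d) gives $\sigma(K,M)-\sigma(K,N)\le Cp$. Thus $\delta\le C\Phi_p(K,M)$.
\end{proof}

\begin{remark}\rm
Formula \eqref{large} follows from Lemma \ref{ent}(d). It tells how to choose the exponent. To resolve $K$ sources at separation $1/(FM)$ with $F\ge3$, among exponents $p\ge1/M$, the critical value is given by $\sigma_K/p=\log F+\log\log F+O(1)$, uniformly in $K$ and $M$.
\end{remark}

\begin{remark}\rm
Restricting \eqref{P} to a grid that contains $T$ only removes competitors, so the recovery statements hold on every such grid. The failure in Lemma \ref{low} persists on all sufficiently fine grids. Indeed, one can move the atoms of $\nu$ to nearby grid points and restore $A\nu=0$ by a small change of $M$ amplitudes, which preserves the strict inequality.
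\end{remark}

\section{Applications in Signal Processing}\label{app}

The absolute constants in Theorem \ref{main} do not decide whether $l_{1/2}$ is better than $l_1$. For two sources, the setting of the DOA experiment in \cite{BLGJ}, the next theorem does. The bound for $p=1$ is known for odd $M$ \cite{DP}, and we include a short proof for all $M$.

\begin{theorem}\label{two}
For every $p\in(0,1)$ there is $\delta_p<1/3$ such that, for all $M\ge4$,
\[
\Delta_p(2,M)\le\frac{\delta_p}{\lfloor(M-1)/3\rfloor},\qquad\text{whereas}\qquad\Delta_1(2,M)\ge\frac1{M-1}.
\]
In particular, $\Delta_p(2,M)\le3\delta_p\,\Delta_1(2,M)$ whenever $3$ divides $M-1$, as it does for $M=100$.
\end{theorem}
\begin{proof}
After a rotation, $T=\{e^{\pm\ii\alpha}\}$ with $0<\alpha\le\pi/2$ and $\sep(T)=\alpha/\pi$.

(\textbf{Step 1}) Let $p=1$, $n=M-1$ and $\alpha<\pi/n$. Let $\nu$ be the divided difference weights on $T$ together with the roots of $z^n=-1$. At such a root $e^{\ii\theta}$, the weight is $1/(2n(\cos\alpha-\cos\theta))>0$. Testing $\nu$ against $z^n-1$ gives $2\|\nu_{T^c}\|_1\le2\sin(n\alpha/2)\|\nu_T\|_1<2\|\nu_T\|_1$. So $T$ is not recoverable.

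(\textbf{Step 2}) Let $p<1$ and $M=4$. We prove that $\delta_p:=\Delta_p(2,4)<1/3$. Put $k=\sin^2(\alpha/2)\le1/2$, so that $\sep(T)=1/3$ corresponds to $k=1/4$. For $z=e^{\ii\theta}$ let
\[
X=\frac{\sin(\theta/2)}{\sin(\alpha/2)},\qquad Y=\frac{\cos(\theta/2)}{\cos(\alpha/2)},\qquad
\mathbf u=\frac1{\sqrt2}\binom YX,\qquad\mathbf v=\frac1{\sqrt2}\binom{Y^2-(1-3k)(X^2-Y^2)}{XY}.
\]
The entries of $e^{3\ii\theta/2}\mathbf u\mathbf v\tr$ are polynomials in $z$ of degree at most $3$. At the two points of $T$, $\mathbf u=\mathbf v=(1,\pm1)\tr/\sqrt2$, and these two vectors are orthonormal. Let $\omega=\|\mathbf u\|\,\|\mathbf v\|$. Expanding $(kX^2+(1-k)Y^2)^3-\omega^2$ and using $kX^2+(1-k)Y^2=1$ gives
\begin{equation}\label{omega}
1-\omega^2=\tfrac14(X^2-Y^2)^2\big[k^2(3-4k)Y^2+(4k-1)(1-k)^2X^2\big].
\end{equation}

Suppose that there is a sequence of nonrecoverable pairs with $\liminf k\ge1/4$. For each, take a nonzero null $\nu$ with $\|\nu_{T^c}\|_p\le\|\nu_T\|_p$. By \eqref{omega}, $\max\omega\to1$, and the set $\{\omega>1\}$ lies in arcs shrinking to $z=-1$. Order the atoms off $T$ as $z_1,z_2,\dots$ by decreasing $\omega|\nu|$, and put $a_j=|\nu(z_j)|$. There are at least three such atoms. Lemma \ref{rot} gives
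\[
\sum_ja_j^p\le\|\nu_T\|_p^p\le\sum_{j\le2}\omega(z_j)^pa_j^p+p\sum_{j\ge3}\omega(z_j)^pa_j^p ,
\]
and therefore
\[
0<(1-p-o(1))\sum_{j\ge3}a_j^p\le\sum_{j\le2}(\omega(z_j)^p-1)a_j^p .
\]
Relabel the first two atoms so that $j=1$ gives the larger term on the right. Then $\omega(z_1)>1$, so $z_1\to-1$, and $\tau:=\sum_{j\ge3}a_j=o(a_1)$.

Testing $\nu$ against $(z-e^{\ii\alpha})(z-e^{-\ii\alpha})(z-z_2)$ gives $a_1|z_1-z_2|\le C\tau$, so $z_2\to-1$ as well. For $t\in T$, testing against $(z-z_1)(z-z_2)(z-\bar t)$ then gives $|\nu(t)|\le C\tau=o(a_1)$. This contradicts $\|\nu_T\|_p\ge a_1$.

(\textbf{Step 3}) Let $M\ge4$ and $d=\sep(T)>\delta_p/\lfloor(M-1)/3\rfloor$. Let $q$ be the least positive integer with $qd>\delta_p$. Then $3q\le M-1$, and either $q=1$ or $qd\le2\delta_p<1-\delta_p$. So $T'=\{t^q\,|\,t\in T\}$ is a pair with $\sep(T')>\delta_p$.

For a nonzero null $\nu$, the signal $\nu'(\zeta)=\sum_{z^q=\zeta}\nu(z)$ is null for four sensors. Subadditivity gives
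\[
\|\nu_{T^c}\|_p^p-\|\nu_T\|_p^p\ge\|\nu'_{T'^c}\|_p^p-\|\nu'_{T'}\|_p^p .
\]
If $\nu'\ne0$, the right side is positive by Step 2. If $\nu'=0$, then by strict subadditivity the left side can vanish only when all atoms lie over $T'$, with at most two over each point. This is impossible, since $\nu$ has at least five atoms.
\end{proof}

The next theorem shows that $K$ may be read as a local count. The total number of sources can then be proportional to $M$. The density condition is of the Rayleigh regularity type used in \cite{Don,MC}.

\begin{theorem}\label{many}
There is an absolute constant $C$, and for each $K\ge2$ a constant $\Lambda_K$, with the following property. Let $p\in(0,1]$ and $pM\ge2\Lambda_K$. If every closed arc of length $\Lambda_K/(pM)$ contains at most $K$ points of $T$, and
\[
\sep(T)\ge\frac CM\Big(1+\frac1{pK}\Big)e^{-\sigma_K/p},
\]
then $T$ is recoverable. This is false if $C$ is replaced by a sufficiently small absolute constant.
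\end{theorem}
\begin{proof}
Take $\Lambda_K\ge2K$. The last assertion and the case $|T|\le K$ follow from \eqref{large}. So let $|T|>K$, and put $D=\Lambda_K/(KpM)$. Any $K+1$ consecutive points of $T$ include a gap longer than $D$. Cutting at all such gaps divides $T$ into groups $T_l$ that satisfy the hypotheses of Lemma \ref{peak}.

Let $n$ be the degree of the resulting $\mathbf k=(k_l)$, let $J=\lceil2/p\rceil$, and put $W_l=(z^nk_l)^J$. For large $\Lambda_K$, these are polynomials of degree at most $2nJ\le M/2$. We have $|W_l|=1$ on $T_l$ and $W_l=0$ on the other groups. Off $T$, we have $\sum_l|W_l|^p\le\|\mathbf k\|^2<1$.

Let $\nu\ne0$ be null. Then $W_l\nu$ is null for $M'=\lceil M/2\rceil$ sensors. Since $M'\ge\max(2K,1/p)$, \eqref{large} shows that $\sep(T)>\Delta_p(K,M')$ for large $C$. Hence
\[
\sum_{t\in T_l}|\nu(t)|^p\le\sum_{z\notin T}|W_l(z)|^p|\nu(z)|^p .
\]
For a group with one point, this follows directly from $\sum_zW_l(z)\nu(z)=0$. Summing over $l$ shows that $\nu$ has an atom off $T$ and that $\|\nu_T\|_p^p<\|\nu_{T^c}\|_p^p$.
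\end{proof}

Finally, the key lemma gives stability under noise.

\begin{theorem}\label{noise}
There is an absolute constant $c>0$ with the following property. Let $K\ge2$, $M\ge2K$, $\Theta\ge1$ and $0<p\le c/(K^2\log2\Theta)$. Let $\x^*$ have at most $K$ atoms, at mutual distance at least $h=2/(M\Theta)$. Suppose that $\varepsilon>0$ and
\[
\|A\x^*-\mathbf c\|_\infty\le\varepsilon,\qquad\|A\hat\x-\mathbf c\|_\infty\le\varepsilon,\qquad\|\hat\x\|_p\le\|\x^*\|_p .
\]
Then for each atom $t$ of $\x^*$ there is $s\in[h,2h]$ such that
\[
\Big|\sum_{|z-t|<s}\hat\x(z)-\x^*(t)\Big|\le C_K\,\Theta^{2K-1}\varepsilon .
\]
\end{theorem}
\begin{proof}
Let $T$ be the support of $\x^*$ and $\nu=\hat\x-\x^*$. Then $\|A\nu\|_\infty\le2\varepsilon$ and $\|\nu_{T^c}\|_p\le\|\nu_T\|_p$. Take $N=2K$. Since $\sigma(K,2K)=\frac1K\log\frac K{K-1}\ge K^{-2}$, assumptions (A1)--(A3) hold for small $c$. Apply \eqref{stab}.
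\end{proof}

The theorem applies to every minimizer of $\|\x\|_p^p$ under the noise constraint. If both signals lie on a grid of spacing at least $h$, the left side is simply $|\hat\x(t)-\x^*(t)|$. The number $\Theta$ is the super-resolution factor, and $2K-1$ is its minimax power for amplitude recovery in the closely related models of \cite{DN,BGY}.

\section{Concluding Remarks}\label{con}

We have determined the resolution limit of $l_p$ minimization up to absolute constants, for all exponents, source numbers and array sizes. The result both supports and limits the observation in \cite{BLGJ}. Every $p<1$ improves on $l_1$ for two sources, but the improvement for a fixed $p$ is bounded, and a large gain requires $pK$ to be small.

Two limitations remain. The constants are not optimized, so we do not obtain the numerical value of the gain at $p=1/2$. Also, our theorems concern global minimizers or, in Theorem \ref{noise}, feasible points whose cost does not exceed that of the true signal. We have not shown that ADMM or any other local method reaches such points below the Rayleigh length.

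\end{document}
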